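# Berk-Nash Equilibrium: A Short Proof of the Learning Foundation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esponda and Pouzo (2016) show that when Bayesian players with possibly misspecified models settle on a strategy profile, that profile is a Berk-Nash equilibrium. This paper gives a short proof under their assumptions, which allow a parameter value to assign probability zero to events that do occur. The proof does not pass through a posterior concentration theorem. It first takes a limit point of the posteriors, and then compares one point of its support with one rival by taking the $t$-th root of Bayes' rule. Concentration follows as a corollary. The same comparison, combined with Brouwer's theorem, also proves that an equilibrium exists.

## 1 Introduction

Economists who study agents with wrong models often skip the learning process and solve directly for its steady states. The justification for doing so is the main result of Esponda and Pouzo (2016, Theorem 2; henceforth EP). In their setting, a game with perturbed payoffs is played repeatedly. Each player updates a prior over a family of models that may exclude the truth, and responds optimally to her posterior. If behavior settles down, its limit is a *Berk-Nash equilibrium*: each strategy is optimal under a belief supported on the models that best fit, in the Kullback-Leibler sense, the data generated by the profile.

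The usual proof first shows that the posterior concentrates near the set of best fits. This requires control of the likelihood over all other parameter values at once. The control is delicate because log-likelihoods are unbounded and can be infinite, even at a best fit.

I reverse the order of the argument. An equilibrium needs only one supporting belief per player, so one can begin with a limit point of the posteriors. A neighborhood of any point in its support has posterior probability bounded away from zero along a subsequence. A neighborhood of any rival has positive prior probability. The $t$-th roots of both probabilities therefore tend to one. What remains of Bayes' rule, after taking $t$-th roots, says that the first point fits at least as well as the rival.

This comparison is Lemma 1. The rest of the proof consists of a variance computation for the frequencies of observations (Lemma 2) and a passage to the limit in the optimality condition. No result of EP is used.

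Several papers have returned to EP's problem. Esponda, Pouzo, and Yamamoto (2021) give the most direct later treatment of the belief step that I know. They study a single agent, and allow a continuum of consequences and nonconvergent action frequencies. Their proof rests on a uniform law of large numbers, under an envelope condition that excludes the zero probabilities allowed by EP. Fudenberg, Lanzani, and Strack (2021) and Jin (2026) obtain sharper restrictions on the limit actions of a single agent, assuming that true and subjective distributions have common support. Esponda and Pouzo (2025) study recurrent actions when play need not converge; I have not compared my argument with the proofs in that paper.

The ingredients used here are classical. Concentration under misspecification is due to Berk (1966). Bounding the likelihood on a small neighborhood one observation at a time goes back to Wald (1949). Bounding the denominator of Bayes' rule through a set of positive prior mass appears in Schwartz (1965). Hwang (1980) studies weak limits of Gibbs measures with a fixed energy function, and Lemma 1 is a statement of that kind. Diaconis and Freedman (1990) and Fudenberg, Lanzani, and Strack (2023) analyze the posterior path by path, as a function of empirical frequencies. Frick, Iijima, and Ishii (2023) compare models through posterior odds, using supermartingales. My contribution is to arrange the argument so that EP's theorem follows from one elementary inequality, with no limit theorem for likelihoods.

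Section 2 sets up the model and proves the comparison. Section 3 proves the main theorem, and Section 4 discusses the argument. The Appendix contains the variance computation and the proofs of two by-products.

## 2 The framework

The model and the assumptions are those of EP.

### 2.1 The environment

**Objective game.** The set of players $I$ and the set of states $\Omega$ are finite. So are player $i$'s sets of signals $\mathbb S^i$, actions $\mathbb X^i$, and consequences $\mathbb Y^i$. Nature draws a state and a signal profile $(\omega,s)$ from a distribution $p$ whose marginals have full support. Player $i$ sees $s^i$, chooses $x^i$, observes $y^i=f^i(x^i,x^{-i},\omega)$, and earns $\pi^i(x^i,y^i)$. Her strategy $\sigma^i$ assigns a distribution $\sigma^i(\cdot\mid s^i)$ over actions to each signal. The set of strategy profiles is $\Sigma$.

Call $z=(s^i,x^i,y^i)$ an *observation* of player $i$. Her feasible observations form the finite set
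$$
\mathbb Z^i=\bigl\{(s^i,x^i,f^i(x^i,x^{-i},\omega)) : x^i\in\mathbb X^i,\ x^{-i}\in\mathbb X^{-i},\ p(\omega,s^i)>0\bigr\}.
$$
Let $Q^i_\sigma(\cdot\mid s^i,x^i)$ be the distribution of $f^i(x^i,x^{-i},\omega)$ conditional on $s^i$, when the opponents randomize independently according to $\sigma^{-i}$. Under $\sigma$, player $i$'s observation has distribution
$$
P^i_\sigma(s^i,x^i,y^i)=p(s^i)\,\sigma^i(x^i\mid s^i)\,Q^i_\sigma(y^i\mid s^i,x^i).
$$
The vector $P^i_\sigma\in\Delta(\mathbb Z^i)$ is polynomial, hence continuous, in $\sigma$.

**Subjective model.** Player $i$ entertains conditional distributions $Q^i_\theta(\cdot\mid s^i,x^i)\in\Delta(\mathbb Y^i)$, indexed by $\theta$ in a nonempty set $\Theta^i$. Let $q^i_\theta\in[0,1]^{\mathbb Z^i}$ be the vector with coordinates $q^i_\theta(s^i,x^i,y^i)=Q^i_\theta(y^i\mid s^i,x^i)$. For vectors, $a\gg b$ means strict inequality in every coordinate.

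**Assumption 1.** For every player $i$:

1. $\Theta^i$ is a compact subset of a Euclidean space.
2. Each probability $Q^i_\theta(y^i\mid s^i,x^i)$ is continuous in $\theta$.
3. The set $\Theta^i_+=\{\theta\in\Theta^i: q^i_\theta\gg0\}$ is dense in $\Theta^i$.

This assumption is in force throughout. Open sets are relative to $\Theta^i$, and the index $i$ is dropped when only one player is involved.

I use two textbook facts about weak convergence on a compact metric space (Billingsley, 1999, Theorems 5.1 and 2.1). Every sequence of probability measures has a weakly convergent subsequence. If $\mu_t\to\mu$ weakly, then $\liminf_t\mu_t(U)\ge\mu(U)$ for every open set $U$.

### 2.2 Definition of equilibrium

**Best fit.** The weighted Kullback-Leibler divergence is
$$
K(\sigma,\theta)=\sum_{(s,x,y):\,P_\sigma(s,x,y)>0}P_\sigma(s,x,y)\ln\frac{Q_\sigma(y\mid s,x)}{Q_\theta(y\mid s,x)},
$$
which may equal $+\infty$. Its set of minimizers over $\theta\in\Theta$ is denoted by $\Theta(\sigma)$.

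**Optimality.** Under a belief $\mu\in\Delta(\Theta)$, action $x$ at signal $s$ has expected payoff
$$
u(\mu,s,x)=\int_\Theta\sum_y\pi(x,y)Q_\theta(y\mid s,x)\,\mu(d\theta).
$$
The integrand is continuous, so $u$ is weakly continuous in $\mu$. A strategy is *optimal given $\mu$* if, at every $s$, it uses only maximizers of $u(\mu,s,\cdot)$.

**Definition 1.** A *Berk-Nash equilibrium* is a profile $\sigma$ for which each player $i$ has a belief $\mu^i$ such that (i) $\sigma^i$ is optimal given $\mu^i$, and (ii) $\operatorname{supp}\mu^i\subseteq\Theta^i(\sigma)$.

### 2.3 Comparing two parameter values

For a nonnegative vector $a$ indexed by $\mathbb Z$ and a distribution $m\in\Delta(\mathbb Z)$, write
$$
a^m=\prod_{z\in\mathbb Z}a(z)^{m(z)},\qquad\text{with } 0^0=1.
$$
For fixed $m$, this geometric mean is continuous and nondecreasing in $a$. For fixed $a\gg0$, it is continuous in $m$. Since $K(\sigma,\theta)$ equals $-\ln\bigl(q_\theta^{P_\sigma}\bigr)$ plus a finite term that does not involve $\theta$,
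$$
\Theta(\sigma)=\arg\max_{\theta\in\Theta}\ q_\theta^{P_\sigma}.\tag{1}
$$

A sample of $t$ observations with frequencies $m$ has likelihood $(q_\theta^m)^t$. Starting from a full-support prior $\nu$, it leads to the posterior
$$
B_t(\nu,m)(A)=\frac{\int_A (q_\theta^m)^t\,\nu(d\theta)}{\int_\Theta (q_\theta^m)^t\,\nu(d\theta)}.\tag{2}
$$
This formula defines a belief for every $m\in\Delta(\mathbb Z)$, because the integrand is positive on the nonempty open set $\Theta_+$.

**Lemma 1.** *Let $\nu$ have full support, let $m_t\in\Delta(\mathbb Z)$, and let $\mu_t=B_t(\nu,m_t)$. Suppose that, along some sequence of dates $t\to\infty$, $m_t\to P_\sigma$ and $\mu_t\to\mu$ weakly. Then $\operatorname{supp}\mu\subseteq\Theta(\sigma)$.*

*Proof.* Take $\theta_1\in\operatorname{supp}\mu$ and $\theta_2\in\Theta_+$, together with any vectors $a\gg q_{\theta_1}$ and $0\ll b\ll q_{\theta_2}$. The sets
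$$
U=\{\theta:q_\theta\ll a\},\qquad V=\{\theta:q_\theta\gg b\}
$$
are open and contain $\theta_1$ and $\theta_2$, respectively. Hence $\mu(U)>0$ and $\nu(V)>0$.

In formula (2) for $\mu_t(U)$, the numerator is at most $(a^{m_t})^t$ and the denominator is at least $\nu(V)(b^{m_t})^t$. Taking $t$-th roots gives
$$
\bigl(\mu_t(U)\,\nu(V)\bigr)^{1/t}\;b^{m_t}\le a^{m_t}.\tag{3}
$$
The first factor tends to one, since $\liminf_t\mu_t(U)\ge\mu(U)>0$. As $a,b\gg0$, it follows that $b^{P_\sigma}\le a^{P_\sigma}$.

Letting $a\to q_{\theta_1}$ and $b\to q_{\theta_2}$ yields $q_{\theta_2}^{P_\sigma}\le q_{\theta_1}^{P_\sigma}$. By continuity and the density of $\Theta_+$, this holds for every $\theta_2\in\Theta$. By (1), $\theta_1\in\Theta(\sigma)$. $\square$

The lemma does not require $m_t$ to come from a sample. For that reason it also gives EP's existence theorem. That result is proved in the Appendix and plays no part in Section 3.

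**Theorem 1** (EP, Theorem 1). *Under Assumption 1, the set of Berk-Nash equilibria is nonempty.*

## 3 Equilibrium foundation

### 3.1 Perturbed game

EP perturb payoffs in the manner of Fudenberg and Kreps (1993). Before acting, player $i$ privately sees a vector $\xi^i\in\mathbb R^{\mathbb X^i}$, and $\xi^i(x^i)$ is added to her payoff from action $x^i$. The distribution $P_{\xi^i}$ of this vector is absolutely continuous with respect to Lebesgue measure. The perturbations are independent across players and independent of $(\omega,s)$.

A strategy $\sigma^i$ is *optimal in the perturbed game given $\mu^i$* if, for all $s^i$ and $x^i$,
$$
\sigma^i(x^i\mid s^i)=P_{\xi^i}\Bigl(\xi^i: x^i\in\arg\max_{x\in\mathbb X^i}\bigl\{u^i(\mu^i,s^i,x)+\xi^i(x)\bigr\}\Bigr).\tag{4}
$$
A Berk-Nash equilibrium of the perturbed game is given by Definition 1, with (4) as condition (i).

### 3.2 Learning foundation

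The game is played at dates $t=0,1,\dots$, with a fresh independent draw of the state, signals, and perturbations at each date. Player $i$ starts from a full-support prior $\mu^i_0$ and applies Bayes' rule to her own observations. If $m^i_t\in\Delta(\mathbb Z^i)$ is the empirical distribution of $z^i_0,\dots,z^i_{t-1}$, her belief at date $t\ge1$ is
$$
\mu^i_t=B^i_t(\mu^i_0,m^i_t).
$$

A *policy* is a sequence of measurable maps $\phi^i_t$ that determine her actions, $x^i_t=\phi^i_t(\mu^i_t,s^i_t,\xi^i_t)$. It is *optimal* if $\phi^i_t(\mu^i,s^i,\xi^i)$ always maximizes $u^i(\mu^i,s^i,\cdot)+\xi^i(\cdot)$. Her *intended strategy* at date $t$ is
$$
\sigma^i_t(x^i\mid s^i)=P_{\xi^i}\bigl(\xi^i:\phi^i_t(\mu^i_t,s^i,\xi^i)=x^i\bigr),\tag{5}
$$
which is a function of the history before $t$.

**Definition 2.** A profile $\sigma$ is *stable* under a policy profile if the event $\{\sigma_t\to\sigma\}$ has positive probability.

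Lemma 1 needs frequencies to converge only along some sequence of dates. Along the squares, this follows from summing variances, as the Appendix shows.

**Lemma 2.** *Under any policy profile, the following holds with probability one: if $\sigma_t$ converges to some $\sigma$, then $m^i_{n^2}\to P^i_\sigma$ as $n\to\infty$, for every player $i$.*

**Theorem 2** (EP, Theorem 2). *Let all players follow optimal policies in a perturbed game. With probability one, if $\sigma_t$ converges, then its limit is a Berk-Nash equilibrium of the perturbed game. In particular, every stable profile is such an equilibrium.*

*Proof.* Fix a history in the probability-one event of Lemma 2 on which $\sigma_t\to\sigma$, and fix a player $i$. Choose a subsequence of the square dates along which $\mu^i_t$ converges weakly to some $\mu^i$. All limits below are taken along this subsequence. Lemmas 1 and 2 give $\operatorname{supp}\mu^i\subseteq\Theta^i(\sigma)$.

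It remains to verify (4). Fix $s^i$. Outside finitely many hyperplanes, and hence for $P_{\xi^i}$-almost every $\xi^i$, the function $u^i(\mu^i,s^i,\cdot)+\xi^i(\cdot)$ has a unique maximizer. Because $u^i(\mu^i_t,s^i,\cdot)\to u^i(\mu^i,s^i,\cdot)$ and there are finitely many actions, $\phi^i_t(\mu^i_t,s^i,\xi^i)$ equals that maximizer for all large $t$. By bounded convergence, the right side of (5) tends to the right side of (4). The left side of (5) tends to $\sigma^i(x^i\mid s^i)$, so (4) holds.

Finally, if $\sigma$ is stable, then the event $\{\sigma_t\to\sigma\}$ meets the probability-one event of Lemma 2, so the argument applies to $\sigma$. $\square$

## 4 Discussion

**Relationship to the original proof.** EP reach their theorem through their Lemmas 1 and 2 and Claims A and B. Before extracting a limit belief, they take four steps:

1. They show that the set of best fits is nonempty and closed, and that the divergence exceeds its minimum by a fixed margin outside a neighborhood of that set.
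2. They prove convergence of average log-likelihood ratios against the changing true distribution, using the martingale convergence theorem and Kronecker's lemma.
3. They bound these ratios uniformly outside the neighborhood, with separate arguments for parameter values that do and do not assign very small probability to an on-path observation.
4. They bound the denominator of Bayes' rule with Fatou's lemma.

The first step is absent here, because comparing two points requires no knowledge of the minimum. The second reduces to a variance bound for counts, because the true distribution does not appear in (2) and a subsequence suffices. The last two are replaced by inequality (3), which holds at every date and for every sample. The verification of optimality is the standard continuity argument that EP also invoke, written out in full.

**Zero probabilities.** Under Assumption 1, a uniform law of large numbers cannot simply be substituted for these steps. To adapt an example of EP, let a player with one action and one signal believe that her opponent plays $R$ with probability $\theta\in[0,1]$, and $L$ otherwise. Suppose that she sees $R$ at the first date and $L$ ever after. The unique best fit to the limiting frequencies $m$ is $\theta=0$, where $q_\theta^m=1$. Yet at that point $q_\theta^{m_t}=0$ for every $t\ge1$. Sample fit thus fails to converge to limiting fit at the best fit itself.

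Lemma 1 avoids this problem through the order of its limits. The exponent moves while the bases $a$ and $b$ are fixed and positive. The bases move only after the exponent has reached its limit.

**Concentration of beliefs.** EP's extension of Berk's theorem was not needed above, but it follows from the same two lemmas. The short deduction is in the Appendix.

**Proposition 1** (EP, Lemma 2). *Under any policy profile, the following holds with probability one: if $\sigma_t\to\sigma$, then $\mu^i_t(W)\to1$ for every player $i$ and every open $W\supseteq\Theta^i(\sigma)$.*

**Scope.** The null set in Theorem 2 does not depend on the limit, so the theorem also covers random limits whose distribution has no atoms. The proof applies unchanged if actions at date $t$ are optimal only up to an error $\varepsilon_t\to0$, since the unique maximizer beats every other action by a positive margin. As in EP's theorem, consequences are finite. The extension to infinite sets in their working paper is not treated here.

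## Appendix

**Proof of Lemma 2.** The argument is the first half of Rajchman's proof of the strong law (Chung, 2001, Section 5.1).

Conditional on the history before $\tau$ and on $(\omega_\tau,s_\tau)$, the players' actions are independent with distributions $\sigma^j_\tau(\cdot\mid s^j_\tau)$. Fix a player. Conditional on the history before $\tau$, her observation $z_\tau$ therefore has distribution $P_{\sigma_\tau}$.

Let $e_\tau\in\Delta(\mathbb Z)$ be the point mass at $z_\tau$, and put $d_\tau=e_\tau-P_{\sigma_\tau}$. These vectors have mean zero given the past, so they are orthogonal in $L^2$. They also satisfy $\|d_\tau\|^2\le2$ in the Euclidean norm. Their average $\bar d_t=t^{-1}\sum_{\tau<t}d_\tau$ thus has $E\|\bar d_t\|^2\le2/t$, and
$$
E\sum_{n\ge1}\|\bar d_{n^2}\|^2\le\sum_{n\ge1}\frac{2}{n^2}<\infty .
$$
Hence, with probability one, $\bar d_{n^2}\to0$ for each of the finitely many players. Now
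$$
m_t=\bar d_t+\frac1t\sum_{\tau<t}P_{\sigma_\tau}.
$$
On any history where $\sigma_\tau\to\sigma$, the last average tends to $P_\sigma$ by continuity. The claim follows. $\square$

**Proof of Theorem 1.** Like EP, I pass to the limit from smoothed games. Here actions are smoothed by the logit rule of McKelvey and Palfrey (1995), and beliefs by formula (2). It then suffices to use Brouwer's theorem: a continuous self-map of a nonempty compact convex subset of a Euclidean space has a fixed point.

Let $\nu^i$ be concentrated on a countable dense subset of $\Theta^i_+$, with positive mass at each of its points. Then $\nu^i$ has full support on $\Theta^i$. For each integer $t\ge1$, define $F_t:\Sigma\to\Sigma$ by
$$
F^i_t(\sigma)(x\mid s)\ \propto\ \exp\Bigl(t\,u^i\bigl(B^i_t(\nu^i,P^i_\sigma),s,x\bigr)\Bigr),\qquad x\in\mathbb X^i,\ s\in\mathbb S^i.
$$
For $\theta\in\Theta^i_+$, the map $\sigma\mapsto(q^i_\theta)^{P^i_\sigma}$ is continuous with values in $(0,1]$. Bounded convergence in the numerator and denominator of (2) shows that $F_t$ is continuous. Let $\sigma_t$ be a fixed point, and put $\mu^i_t=B^i_t(\nu^i,P^i_{\sigma_t})$.

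Pass to a subsequence along which $\sigma_t\to\sigma$ and $\mu^i_t\to\mu^i$ for all $i$. Since $P^i_{\sigma_t}\to P^i_\sigma$, Lemma 1 gives $\operatorname{supp}\mu^i\subseteq\Theta^i(\sigma)$. If $u^i(\mu^i,s,x)<u^i(\mu^i,s,x')$, then
$$
\sigma^i_t(x\mid s)\le\exp\Bigl(-t\bigl[u^i(\mu^i_t,s,x')-u^i(\mu^i_t,s,x)\bigr]\Bigr)\to0 .
$$
Thus $\sigma^i$ is optimal given $\mu^i$, and $\sigma$ is an equilibrium. $\square$

**Proof of Proposition 1.** Fix a history in the probability-one event of Lemma 2 on which $\sigma_t\to\sigma$, and fix a player. For $n^2\le t<(n+1)^2$, each coordinate of $m_t-m_{n^2}$ is at most $(t-n^2)/t\le2/n$ in absolute value. Hence $m_t\to P_\sigma$ along all dates.

Choose a subsequence along which $\mu_t(W)$ tends to its limit inferior and $\mu_t$ converges weakly to some $\mu$. By Lemma 1, $\operatorname{supp}\mu\subseteq\Theta(\sigma)\subseteq W$. Since $W$ is open, $\liminf_t\mu_t(W)\ge\mu(W)=1$. $\square$
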